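\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumA}{A\hspace{-3pt}}
\newtheorem{assumC}{C\hspace{-3pt}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathsf E}
\newcommand{\Pb}{\mathsf P}
\newcommand{\Max}{\mathsf M}
\newcommand{\one}{\mathbf 1}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{Tight Sample Complexity of Double Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case sample complexity of tabular Double Q-learning up to logarithmic factors. Let $H=(1-\gamma)^{-1}$ be the horizon. We show that the synchronous algorithm needs $\widetilde\Theta(H^6/\varepsilon^2)$ samples per state--action pair to estimate $Q^\star$ to accuracy $\varepsilon$ in the supremum norm. The best previous upper bound was $\widetilde O(H^7/\varepsilon^2)$. Ordinary Q-learning needs only $\widetilde\Theta(H^4/\varepsilon^2)$ samples, so the double estimator costs a factor $H^2$ in the worst case. The lower bound holds for all constant, polynomial and rescaled linear step sizes. It rests on a decision process that first amplifies a random disagreement between the two tables and then turns it into a cascade of underestimates. The upper bound also holds for asynchronous sampling along a single trajectory.
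\end{abstract}

\section{Introduction}

This paper studies Double Q-learning, which van Hasselt \cite{vH10} proposed as a remedy for the overestimation bias \cite{TS93} of Q-learning \cite{WD92}. Its descendants \cite{vHGS16,FvHM18} are standard tools in deep reinforcement learning. Both algorithms aim to solve the Bellman optimality equation
\[
Q^\star(s,a)=r(s,a)+\gamma P_{s,a}V^\star,\qquad V^\star(s)=\max_a Q^\star(s,a),
\]
from sampled transitions $s'\sim P_{s,a}$. Q-learning estimates $V^\star(s')$ by $\max_aQ(s',a)$, and a maximum of noisy entries is biased upwards. Double Q-learning keeps two tables $Q^1,Q^2$, one to select the action and the other to evaluate it. With $i'=3-i$, the target for table $i$ is
\begin{equation}\label{eq:target}
U^i(s)=Q^{i'}\bigl(s,\pi^i(s)\bigr),\qquad \pi^i(s)=\operatorname*{arg\,max}_a Q^i(s,a).
\end{equation}
At each step a fair coin decides which table is updated.

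Two sampling models are common. In the synchronous model, every state--action pair receives a fresh transition at every step. In the asynchronous model, the data come from one trajectory and one pair is updated at a time. For synchronous Q-learning the worst case is understood. With $H=(1-\gamma)^{-1}$, accuracy $\varepsilon$ takes $\widetilde\Theta(H^4/\varepsilon^2)$ steps \cite{LCCWC24}, whereas the best possible method takes $\widetilde\Theta(H^3/\varepsilon^2)$ \cite{AMK13}. The lost factor $H$ is caused by overestimation, the very effect that Double Q-learning was designed to remove.

It is therefore natural to ask whether Double Q-learning recovers this factor. The best available guarantee, $\widetilde O(H^7/\varepsilon^2)$ \cite{ZXL21}, is too weak to decide this, and we know of no lower bound beyond the general one of \cite{AMK13}. The exponent of $H$ could thus be anywhere between $3$ and $7$. We show that it is $6$.

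\paragraph{Contributions}
\begin{itemize}[noitemsep]
\item We prove that synchronous Double Q-learning needs $\widetilde\Omega(H^6/\varepsilon^2)$ steps (Theorem~\ref{thm:lower}). This holds for either table and for their average. It covers every step-size sequence for which $\alpha_t$ is non-increasing and $t\alpha_t$ is non-decreasing. Hence Double Q-learning is polynomially slower than Q-learning in the worst case.
\item We prove that $\widetilde O(H^6/\varepsilon^2)$ steps suffice with a constant step size (Theorem~\ref{thm:upper}). For a single trajectory with mixing time $\tmix$ and smallest stationary probability $\mu_{\min}$, the same proof gives $\widetilde O\bigl((H^6/\varepsilon^2+H\tmix)/\mu_{\min}\bigr)$ transitions.
\end{itemize}

\paragraph{Related works}
Finite-time bounds for Q-learning with polynomial step sizes were obtained in \cite{EM03}. Wainwright \cite{W19} bounded the iterates by comparison with simpler recursions and obtained $\widetilde O(H^5/\varepsilon^2)$. Li, Cai, Chen, Wei and Chi \cite{LCCWC24} improved this to $\widetilde O(H^4/\varepsilon^2)$ and proved a matching lower bound for constant and rescaled linear steps. Asynchronous sampling is treated in \cite{LWCGC22,LCCWC24}.

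For Double Q-learning, \cite{vH10} proved asymptotic convergence and observed that the double estimator can underestimate. The first finite-time bound is due to Xiong, Zhao, Liang and Zhang \cite{XZLZ20}. For steps $t^{-\omega}$ it is of order $(H^6/\varepsilon^2)^{1/\omega}+H^{1/(1-\omega)}$, which is at least $H^7$ for every $\omega\in(0,1)$. Zhao, Xiong and Liang \cite{ZXL21} obtained $\widetilde O(H^7/\varepsilon^2)$ with constant steps, multiplied by a coverage parameter in the asynchronous case. A variant with simultaneous updates is analysed in \cite{NL24}.

Weng et al.\ \cite{WGHYS20} fix a problem with a unique optimal policy. They show that Double Q-learning, with doubled steps and averaged tables, has the same asymptotic mean-squared error as Q-learning. Our lower bound shows that this equivalence is far from uniform over problems. Closest in spirit to our construction is the work of Ren et al.\ \cite{RZHHCZ21}. They show, in a model with externally given approximation noise, that underestimation can create non-optimal fixed points. They do not derive a sample complexity lower bound.

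Our upper bound borrows several ideas. Controlling $Q^1-Q^2$ first and the error second goes back to \cite{vH10,XZLZ20}. Subtracting an autoregressive noise process before a monotone comparison follows \cite{EM03,W19}. We replace the random choice of table by its mean and move the difference into the noise, as is done for the random choice of coordinate in \cite{RSUN26}. Lemma~\ref{lem:variance} is a form of the total variance argument of \cite{AMK13} that holds for all actions at once.

\paragraph{Notations}
The state space is $\cS$, the actions available at $s$ form the set $\cA(s)$, and $\cZ=\{(s,a):a\in\cA(s)\}$ has $d$ elements. For $z\in\cZ$ and $f:\cS\to\mathbb R$, we write $P_zf$ for the mean of $f$ at the next state. For $F:\cZ\to\mathbb R$ we put $\Max F(s)=\max_aF(s,a)$. If $s$ has a single action, we omit that action from the notation. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only, and a tilde also hides logarithmic factors. The expression $x=y\pm e$ means $|x-y|\le e$.

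\section{Main results}

Section~\ref{sec:comparison} states a deterministic comparison principle, and Section~\ref{sec:spec} describes the algorithm and the assumptions. The lower and upper bounds are in Sections~\ref{sec:lower} and~\ref{sec:upper}.

\subsection{A comparison principle for asynchronous recursions}\label{sec:comparison}

Fix $\lambda\in(0,1]$ and sets $\cZ_t\subseteq\cZ$ of pairs selected at the steps $t=1,\dots,T$. A \emph{sweep} is an interval of steps in which every pair is selected at least $1/\lambda$ times. Let $B:\cZ\to[0,\infty)$ and $\varkappa\ge0$. These will bound the noise and the bias, respectively.

\begin{assumC}\label{C:lyap}
There is $\psi:\cS\to[0,\infty)$ such that $B(s,a)+\gamma P_{s,a}\psi\le\psi(s)$ for all $(s,a)\in\cZ$.
\end{assumC}

\begin{assumC}\label{C:rec}
For $\tau<t\le T$, the functions $Y_t:\cZ\to[0,\infty)$ satisfy $Y_t(z)=Y_{t-1}(z)$ if $z\notin\cZ_t$, and
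\[
Y_t(z)\le(1-\lambda)Y_{t-1}(z)+\lambda\gamma\bigl(P_z\Max(Y_{t-1}+B)+\varkappa\bigr)\qquad\text{if }z\in\cZ_t .
\]
\end{assumC}

\begin{proposition}\label{prop:comparison}
Assume C\ref{C:lyap} and C\ref{C:rec}. If $(\tau,t]$ contains $j$ disjoint sweeps, then
\[
\nrm{Y_t+B}\le\nrm\psi+H\varkappa+e^{-j/(2H)}\nrm{Y_\tau}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:upper}. The constant function $\psi=H\nrm B$ always satisfies C\ref{C:lyap}. We gain a factor $\sqrt H$ by letting $\psi$ depend on the state.

\subsection{Specification to Double Q-learning}\label{sec:spec}

\begin{assumA}\label{A:mdp}
The Markov decision process (MDP) has finitely many states and actions, deterministic rewards in $[0,1]$, and discount factor $\gamma\in[1/2,1)$.
\end{assumA}

Algorithm~\ref{alg} covers both sampling models. We write $U^i_t$ for the target \eqref{eq:target} formed from $Q^1_t,Q^2_t$, with ties broken by a fixed order of the actions. By induction, all iterates lie in $[0,H]$.

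\begin{algorithm}[h]
\caption{Double Q-learning}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} step sizes $\alpha_1,\dots,\alpha_T\in(0,1]$ and tables $Q^1_0,Q^2_0\in[0,H]^{\cZ}$.
\FOR{$t=1,\dots,T$}
\STATE Select $\cZ_t\subseteq\cZ$, toss a coin $I_t\in\{1,2\}$, and observe a next state $s'_t(z)$ for each $z\in\cZ_t$.
\STATE For $i=I_t$ and $z\in\cZ_t$, set
$Q^i_t(z)=(1-\alpha_t)Q^i_{t-1}(z)+\alpha_t\bigl(r(z)+\gamma U^i_{t-1}(s'_t(z))\bigr)$.
\STATE Keep all other entries of both tables.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\cF_{t-1}$ be generated by the first $t-1$ steps and by $\cZ_t$.

\begin{assumA}\label{A:sampling}
Given $\cF_{t-1}$, the coin $I_t$ is fair. Given $\cF_{t-1}$ and $I_t$, each $s'_t(z)$ has law $P_z$.
\end{assumA}

The algorithm is \emph{synchronous} if $\cZ_t=\cZ$ and all coins and next states are independent. It runs on a \emph{single trajectory} if $\cZ_t=\{(s_t,a_t)\}$, where $s_{t+1}=s'_t(s_t,a_t)$ and the actions are drawn from a fixed behaviour policy. In that case we assume that the chain $(s_t,a_t)$ is irreducible and aperiodic on $\cZ$. We denote its smallest stationary probability by $\mu_{\min}$, and its mixing time to total variation distance $1/4$ by $\tmix$.

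\begin{assumA}\label{A:steps}
The step sizes are deterministic, $\alpha_t$ is non-increasing, and $t\alpha_t$ is non-decreasing.
\end{assumA}

This includes constant steps, polynomial steps $c_1/(t+c_2)^\omega$ with $\omega\in[0,1]$, and rescaled linear steps $1/(1+c(1-\gamma)t)$. Their nonnegative parameters may be tuned to $\gamma$ and $T$.

\subsection{Lower bound for Double Q-learning}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $T_0$ with the following property. Let $\gamma\in[1/2,1)$ and $T\ge T_0$, and let the step sizes satisfy A\ref{A:steps}. Then there is an MDP satisfying A\ref{A:mdp}, with at most $H+1$ states and at most $\log^2T+2$ actions per state, on which synchronous Double Q-learning started from $Q^1_0=Q^2_0=0$ obeys
\[
\Pb\Bigl(\nrm{\theta Q^1_T+(1-\theta)Q^2_T-Q^\star}\ge\varepsilon_T\Bigr)\ge\frac1{12},
\qquad
\varepsilon_T=\min\Bigl\{\frac14,\ \frac{H^3}{\sqrt T\,\log^{37}T}\Bigr\},
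\]
for every $\theta\in[0,1]$.
\end{theorem}

We first describe the mechanism informally. Write $\alpha=\alpha_T$. Suppose that the two targets at some state are $(x,y)$ with $x>y$. A state whose only action leads there has targets close to $(y,x)$, because each table is evaluated by the other. Now offer two actions, one leading to each of these states. Each table selects the action that it values at $x$, and the other table values that action at $y$. Both targets then equal $y$.

These two actions are still selected when they carry a cost, provided that the optimal action is estimated below $x$ minus that cost. So an optimal action that is already underestimated is displaced by worse actions, and the underestimate grows. Along a chain of $n$ states with increasing costs, the loss adds up to order $n(x-y)$. We call this chain the \emph{cascade}.

Sampling noise on a cycle of two states, the \emph{seed}, gives a persistent disagreement $x-y$ of order $H\sqrt\alpha$. Between the seed and the cascade we insert an \emph{amplifier}. At each of its levels, the table with the higher target selects a noisy suboptimal action, while the other table selects the optimal one. This adds order $\sqrt{\alpha H}$ to $x-y$. With nearly $H$ levels in both parts, the error is about $H^{5/2}\sqrt\alpha$. Finally, $\alpha\gtrsim H/T$ is needed to forget the initialization.

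\begin{proof}
Put $\ell=\log T$. By Lemma~\ref{lem:centre}, it suffices to find an MDP with rewards in $[-1/2,1/2]$ on which $\theta Q^1_T+(1-\theta)Q^2_T$ \emph{underestimates} some entry of $Q^\star$ by at least $\varepsilon_T$, with probability at least $1/12$.

Suppose first that $\sum_t\alpha_t\le H\ell/12$. Lemma~\ref{lem:easy}(a) gives, with probability one, an underestimate of at least
\[
\tfrac12HT^{-1/6}=\tfrac12\bigl(H^3/\sqrt T\bigr)^{1/3}\ge\varepsilon_T .
\]
From now on assume that
\begin{equation}\label{eq:longrun}
\sum_{t=1}^T\alpha_t>H\ell/12 .
\end{equation}
By A\ref{A:steps} we have $\alpha\le\alpha_t\le\alpha T/t$, so $\sum_t\alpha_t\le2\alpha T\ell$. Therefore
\begin{equation}\label{eq:alpha}
\alpha T\ge H/24,\qquad\text{and}\qquad \alpha\le\alpha_t\le2\alpha\quad\text{for }t\ge T/2 .
\end{equation}
Lemma~\ref{lem:easy}(b) gives an underestimate $\gtrsim H\sqrt\alpha$ with probability at least $1/12$. If $\alpha>\ell/H^2$, this is $\gtrsim\sqrt\ell$. If $H<\ell^{24}$, it is $\gtrsim H^{3/2}/\sqrt T\ge H^3/(\sqrt T\ell^{36})$. In both cases it exceeds $\varepsilon_T$ when $T_0$ is large.

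The remaining case is
\begin{equation}\label{eq:regime}
\alpha\le\ell/H^2,\qquad H\ge\ell^{24}.
\end{equation}
Here we use the MDP of Appendix~\ref{app:mdp}. The events of Lemmas~\ref{lem:seed} and~\ref{lem:noise} hold together with probability $1-O(1/\ell)$. On these events, Lemma~\ref{lem:cascade} shows that both tables underestimate the same entry by at least $\min\{1/4,\,H^3/(\sqrt T\ell^{23})\}\ge\varepsilon_T$.
\end{proof}

\paragraph{Discussion}
Let $\varepsilon<1/4$ and $T\ge T_0$. By Theorem~\ref{thm:lower}, accuracy $\varepsilon$ with failure probability below $1/12$ on all MDPs requires $T\log^{74}T\ge H^6/\varepsilon^2$. We have not optimized the logarithmic factor. The hard MDP has only $\widetilde O(H)$ pairs, so Q-learning solves it in $\widetilde O(H^4/\varepsilon^2)$ steps \cite{LCCWC24}. It depends on $\gamma$, $T$ and the step sizes, which is why there is no conflict with the asymptotics of \cite{WGHYS20} for a fixed problem. In the regime \eqref{eq:regime}, the error also affects decisions: the greedy policies of both tables take an action that is suboptimal by at least $\varepsilon_T$.

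\subsection{Upper bound for Double Q-learning}\label{sec:upper}

Let the step size be a constant $\alpha$, and define sweeps with $\lambda=\alpha/2$. Put
\[
\Delta^i_t=Q^i_t-Q^\star,\qquad D_t=\tfrac12(Q^1_t-Q^2_t),\qquad E_t=\max_i\nrm{\Delta^i_t}.
\]
For $z\in\cZ_t$, define the temporal difference and the noise by
\[
\delta^i_t(z)=r(z)+\gamma U^i_{t-1}(s'_t(z))-Q^i_{t-1}(z),\qquad
\xi^i_t(z)=\one\{I_t=i\}\,\delta^i_t(z)-\tfrac12\E[\delta^i_t(z)\mid\cF_{t-1}].
\]
The noise has conditional mean zero. By the Bellman equation, for \emph{both} tables and all $z\in\cZ_t$,
\begin{equation}\label{eq:rec}
\Delta^i_t(z)=(1-\lambda)\Delta^i_{t-1}(z)+\lambda\gamma P_z(U^i_{t-1}-V^\star)+\alpha\xi^i_t(z).
\end{equation}
At each state, $U^1-U^2=Q^2(\pi^1)-Q^1(\pi^2)$ lies between $(Q^2-Q^1)(\pi^1)$ and $(Q^2-Q^1)(\pi^2)$, because $\pi^1$ and $\pi^2$ are greedy. Moreover, $|U^i-\Max Q^i|\le2\nrm D$. Hence, state by state,
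\begin{equation}\label{eq:greedy}
\tfrac12|U^1_t-U^2_t|\le\Max|D_t|,\qquad |U^i_t-V^\star|\le\Max|\Delta^i_t|+2\nrm{D_t}.
\end{equation}

\begin{theorem}\label{thm:upper}
Assume A\ref{A:mdp} and A\ref{A:sampling}. For $\varepsilon,\delta\in(0,1]$, put
\[
L=\log\frac{8dT}{\delta},\qquad \alpha=\frac{\varepsilon^2}{10^4H^5L},\qquad J=\Bigl\lceil2H\log\frac{200H^{7/2}}{\varepsilon}\Bigr\rceil .
\]
With probability at least $1-\delta$, if $[1,T]$ contains $4J$ disjoint sweeps, then $E_T\le\varepsilon$. In particular, there is an absolute constant $C$ such that $E_T\le\varepsilon$ with probability at least $1-2\delta$ whenever
\begin{align*}
T&\ge C\,\frac{H^6}{\varepsilon^2}\,L\log\frac{2H}\varepsilon &&\text{in the synchronous case},\\
T&\ge\frac C{\mu_{\min}}\Bigl(\frac{H^6}{\varepsilon^2}+H\tmix\Bigr)L\log\frac{2H}\varepsilon &&\text{on a single trajectory}.
\end{align*}
\end{theorem}

\begin{proof}
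Put $\rho=\sqrt{\alpha L}=\varepsilon/(100H^{5/2})$, and let $\varsigma^2(z)$ be the variance of $V^\star$ under $P_z$. For $K\in\{H,\sqrt H\}$ define $W^{i,K}_0=0$ and
\[
W^{i,K}_t(z)=(1-\lambda)W^{i,K}_{t-1}(z)+\alpha\xi^i_t(z)\one\{E_{t-1}\le K\}\qquad(z\in\cZ_t),
\]
with all other entries unchanged. By Lemma~\ref{lem:W}, with probability at least $1-\delta$,
\begin{equation}\label{eq:W}
|W^{i,K}_t(z)|\le B_K(z):=10\rho\,(\varsigma(z)+K)\qquad\text{for all }i,K,z\text{ and }t\le T .
\end{equation}
We work on this event. Note that $B_K\le H$. By Lemma~\ref{lem:variance}, $B_K$ satisfies C\ref{C:lyap} with $\nrm\psi\le30\rho KH$. The choice of $J$ gives $2He^{-J/(2H)}\le\rho$.

Suppose that $E_t\le K$ for all $t\in[\tau,T]$. After step $\tau$, the process $\Delta^i_t-W^{i,K}_t$ satisfies
\[
(\Delta^i_t-W^{i,K}_t)(z)=(1-\lambda)(\Delta^i_{t-1}-W^{i,K}_{t-1})(z)+\lambda\gamma P_z(U^i_{t-1}-V^\star),\qquad z\in\cZ_t ,
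\]
by \eqref{eq:rec}. The first inequality in \eqref{eq:greedy} shows that $Y_t=|D_t-\frac12(W^{1,K}_t-W^{2,K}_t)|\le2H$ satisfies C\ref{C:rec} with $\varkappa=0$. By Proposition~\ref{prop:comparison}, $\nrm{D_t}\le31\rho KH$ at all times after $J$ sweeps.

From then on, the second inequality in \eqref{eq:greedy} shows that $Y_t=|\Delta^i_t-W^{i,K}_t|\le2H$ satisfies C\ref{C:rec} with $\varkappa=62\rho KH$. At all times after $J$ further sweeps we therefore have
\[
E_t\le31\rho KH+62\rho KH^2\le\varepsilon K/\sqrt H .
\]
Apply this with $K=H$ and $\tau=0$. It gives $E_t\le\sqrt H$ at all times after $2J$ sweeps. A second application, with $K=\sqrt H$, gives $E_t\le\varepsilon$ after $4J$ sweeps.

In the synchronous case, any $\lceil2/\alpha\rceil$ consecutive steps form a sweep. On a single trajectory, take $4J$ consecutive blocks whose length is a large constant multiple of $(\alpha^{-1}+\tmix L)/\mu_{\min}$. By Lemma~\ref{lem:visits}, each block fails to be a sweep with probability at most $\delta/T$.
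\end{proof}

\paragraph{Discussion}
Constant steps satisfy A\ref{A:steps}, so Theorems~\ref{thm:lower} and~\ref{thm:upper} match up to logarithmic factors. The proof above loses a factor $H$ twice: from the noise level $\sqrt{\alpha H}$ to the disagreement $D_t$, and from the disagreement to the error. The amplifier shows that the first loss is unavoidable, and the cascade shows the same for the second.

\section{Conclusion}
Synchronous Double Q-learning has worst-case sample complexity $\widetilde\Theta(H^6/\varepsilon^2)$ per state--action pair. This exceeds the complexity of Q-learning by a factor $H^2$, and the minimax rate by a factor $H^3$. Our lower bound concerns the last iterate under synchronous sampling and step sizes satisfying A\ref{A:steps}, and its MDP grows with $H$. It remains open whether the exponent is smaller for MDPs of bounded size, and what it is for clipped targets of the kind used in \cite{FvHM18}.

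\appendix

\section{Notations}\label{app:notation}

The following parameters are used in Appendix~\ref{app:lower}. Recall that $\ell=\log T$ and $\alpha=\alpha_T$.

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
$n=\lfloor H/\ell^{11}\rfloor$ & Number of levels in the amplifier and in the cascade\\
$M=\lceil\ell^2\rceil$ & Number of noisy actions at a choice state\\
$R=\lceil\ell^8\rceil$ & Number of choice states per level\\
$q=\ell^2/H$ & Exit probability of the seed\\
$\sigma=\sqrt{\alpha H}$ & Noise scale of a noisy action\\
$g=\sigma\ell$ & Cost of a noisy action\\
$G_k=\sigma\sqrt H/\ell+k\sigma/32$ & Guaranteed disagreement at level $k$\\
$\eta_k=(g-\sigma/32)/G_{k-1}$ & Mixing probability at level $k$\\
$\kappa=\min\{G_n/4,\,1/(2n)\}$ & Cost increment in the cascade\\
\midrule
$e_k=G_k/\ell^2$ & Tolerance at level $k$\\
$\zeta=\sigma/\ell^3$ & Size of a negligible perturbation\\
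$\Lambda=\sigma H/\ell^5$ & Bound on the targets in the amplifier\\
$b=\lceil\ell^2/\alpha\rceil$ & Number of steps in which an entry forgets its past\\
$t_k=T-(4n+1)b+3kb$ & Time from which level $k$ is controlled\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix the algorithm is synchronous and starts from zero, and the rewards lie in $[-1/2,1/2]$. All iterates then lie in $[-H/2,H/2]$. We take $T_0$, and hence $\ell$, larger than a suitable absolute constant.

\subsection{Centred rewards and a three-state MDP}

Each MDP below contains two absorbing states $\oplus$ and $\ominus$, each with one action, and with rewards $1/2$ and $-1/2$. The numbers $v^i_t=Q^i_t(\oplus)=-Q^i_t(\ominus)$ depend only on the coins. Put $\beta^i_t=H/2-v^i_t\ge0$. For $i=I_t$ we have
\begin{equation}\label{eq:beta}
\beta^i_t=(1-\alpha_t)\beta^i_{t-1}+\alpha_t\gamma\beta^{i'}_{t-1},\qquad \beta^{i'}_t=\beta^{i'}_{t-1}.
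\end{equation}
Let $\chi_t(z)$ equal $1$ if $s'_t(z)=\oplus$, $-1$ if $s'_t(z)=\ominus$, and $0$ otherwise.

\begin{lemma}\label{lem:centre}
Adding $1/2$ to all rewards decreases every entry of $Q^i_t-Q^\star$ by $\beta^i_t\ge0$.
\end{lemma}
\begin{proof}
Every entry of $Q^\star$ increases by $H/2$. We claim that every entry of $Q^i_t$ increases by $v^i_t$. If this holds at time $t-1$, then the greedy actions are unchanged and $U^i_{t-1}$ increases by $v^{i'}_{t-1}$. So the updated table increases by $(1-\alpha_t)v^i_{t-1}+\alpha_t(\frac12+\gamma v^{i'}_{t-1})=v^i_t$.
\end{proof}

Let $\cC$ be the event, determined by the coins, that
\begin{itemize}[noitemsep]
\item $v^1_t,v^2_t\ge H/4$ for all $t\ge\lfloor T/2\rfloor$, and
\item in every interval of at least $\ell^2$ steps, each table is updated in at least a third of the steps.
\end{itemize}

\begin{lemma}\label{lem:coins}
Under \eqref{eq:longrun}, $\Pb(\cC)=1-O(1/\ell)$.
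\end{lemma}
\begin{proof}
By \eqref{eq:beta}, step $t$ multiplies $\E[\beta^1+\beta^2]$ by $1-\alpha_t/(2H)$. Since the steps are non-increasing, the first $\lfloor T/2\rfloor$ of them sum to at least $H\ell/36$. So at time $\lfloor T/2\rfloor$ this expectation is at most $HT^{-1/72}$. The quantity $\max_i\beta^i_t$ is non-increasing, and by Markov's inequality the first condition fails with probability at most $4T^{-1/72}$. By Hoeffding's inequality, the second fails with probability at most $2T^2e^{-\ell^2/18}$.
\end{proof}

Define $a^i_u=\alpha_u\one\{I_u=i\}$, $\Pi^i_{u,t}=\prod_{j=u+1}^t(1-a^i_j)$ and $w^i_{u,t}=a^i_u\Pi^i_{u,t}$. Unrolling the update from time $\tau$ gives
\begin{equation}\label{eq:unroll}
Q^i_t(z)=\Pi^i_{\tau,t}Q^i_\tau(z)+\sum_{u=\tau+1}^tw^i_{u,t}\bigl(r(z)+\gamma U^i_{u-1}(s'_u(z))\bigr),
\qquad\sum_{u=\tau+1}^tw^i_{u,t}=1-\Pi^i_{\tau,t}.
\end{equation}
For $\tau\ge\lfloor T/2\rfloor$ we have $w^i_{u,t}\le2\alpha$ in this sum, and
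\begin{equation}\label{eq:weights}
\frac\alpha2\bigl(1-(\Pi^i_{\tau,t})^2\bigr)\le\sum_{u=\tau+1}^t(w^i_{u,t})^2\le2\alpha .
\end{equation}
The lower bound follows by telescoping, since $(a^i_u)^2\ge\alpha a^i_u\ge\frac\alpha2\bigl(1-(1-a^i_u)^2\bigr)$.

\begin{lemma}\label{lem:easy}
Consider the MDP with states $\oplus,\ominus,o$, where the only action at $o$ has reward $0$ and leads to $\oplus$ or $\ominus$ with equal probabilities. Let $\widehat Q=\theta Q^1_T+(1-\theta)Q^2_T$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $\sum_t\alpha_t\le H\ell/12$, then $Q^\star(\oplus)-\widehat Q(\oplus)\ge\frac12HT^{-1/6}$.
\item Otherwise, $Q^\star(o)-\widehat Q(o)\gtrsim H\sqrt\alpha$ with probability at least $1/12$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:beta} and $H\ge2$,
\[
\min_i\beta^i_T\ge\frac H2\prod_t\Bigl(1-\frac{\alpha_t}H\Bigr)\ge\frac H2\exp\Bigl(-\frac2H\sum_t\alpha_t\Bigr)\ge\frac H2T^{-1/6}.
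\]
(b) We have $Q^\star(o)=0$ and $Q^i_T(o)=\gamma\sum_uw^i_{u,T}v^{i'}_{u-1}\chi_u(o)$. Given the coins, $\widehat Q(o)$ is thus a weighted sum of independent signs, and the two tables use disjoint sets of signs. On $\cC$, \eqref{eq:alpha} gives $\sum_{u>T/2}a^i_u\ge\alpha T/6\ge1/72$. By \eqref{eq:weights}, the conditional variance $s^2$ of $\widehat Q(o)$ is $\gtrsim\alpha H^2$. The fourth moment is at most $3s^4$. By the Paley--Zygmund inequality and symmetry, $\widehat Q(o)\le-s/2$ with conditional probability at least $3/32$. Finally, $\Pb(\cC)\ge8/9$.
\end{proof}

\subsection{The hard MDP}\label{app:mdp}

From now on assume \eqref{eq:longrun}, \eqref{eq:alpha} and \eqref{eq:regime}. The parameters of Appendix~\ref{app:notation} satisfy
\begin{equation}\label{eq:params}
\begin{gathered}
H\le T,\qquad \min\{\alpha,q,\zeta\}\ge1/T,\qquad \sigma\le\ell^{-11},\qquad q\le\ell^{-22},\qquad n\ge2\sqrt H,\qquad 0<\eta_k<1,\\
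\Lambda/H\le\zeta,\qquad \alpha qT\ge\ell^2/24,\qquad t_0\ge0.9\,T,\qquad (T-t_0)\alpha q\lesssim\ell^{-7}.
\end{gathered}
\end{equation}
The last two follow from $T-t_0\lesssim n\ell^2/\alpha\le H/(\alpha\ell^9)$. The MDP is given by the following table, where $1\le k\le n$ and $1\le m\le R$.

\begin{center}
\begin{tabular}{llll}
\toprule
\textbf{State} & \textbf{Action} & \textbf{Reward} & \textbf{Next state (probability)}\\
\midrule
$\oplus$, $\ominus$ & single & $1/2$, $-1/2$ & itself\\
\midrule
$h_0$ & single & $0$ & $h'$ $(1-q)$; \ $\oplus,\ominus$ ($q/2$ each)\\
$h'$ & single & $0$ & $h_0$ $(1-q)$; \ $\oplus,\ominus$ ($q/2$ each)\\
\midrule
$\bar h_0$, $\bar h_k$ & single & $0$ & $h_0$, $h_k$, respectively\\
$c_{k,m}$ & $0$ & $0$ & $h_{k-1}$ $(1-\eta_k)$; \ $\bar h_{k-1}$ $(\eta_k)$\\
 & $1,\dots,M$ & $-g$ & $h_{k-1}$ $(1-1/H)$; \ $\oplus,\ominus$ ($1/(2H)$ each)\\
$h_k$ & single & $0$ & uniform on $c_{k,1},\dots,c_{k,R}$\\
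\midrule
$f_k$ & left & $-(k-1)\kappa$ & $h_n$\\
 & right & $-(k-1)\kappa$ & $\bar h_n$\\
 & wait (if $k\ge2$) & $0$ & $f_{k-1}$\\
\bottomrule
\end{tabular}
\end{center}

The last three blocks are the seed, the amplifier and the cascade. We call the $c_{k,m}$ \emph{choice states}, and their actions $1,\dots,M$ \emph{noisy}. There are at most $n(R+8)\le H$ states, and all rewards lie in $[-1/2,1/2]$.

At every state other than $\oplus,\ominus$, the largest reward is $0$, and each action reaches $\oplus$ and $\ominus$ with equal probabilities. The Bellman equation therefore gives $V^\star=0$ and $Q^\star=r$ at all these states.

\subsection{The seed}

\begin{lemma}\label{lem:seed}
With probability $1-O(1/\ell)$, there are random numbers $x_0,y_0$ such that
\[
|x_0-y_0|\ge G_0,\qquad |x_0|,|y_0|\le\ell\sigma\sqrt H,
\]
and $U^1_t(h_0)=x_0\pm e_0$, $U^2_t(h_0)=y_0\pm e_0$ for all $t\in[t_0,T]$.
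\end{lemma}

\begin{proof}
Note that $\sigma\sqrt H=H\sqrt\alpha$, so $G_0=H\sqrt\alpha/\ell$ and $e_0=H\sqrt\alpha/\ell^3$.

\emph{Step 1: two linear systems.} The four entries of the seed split into the pairs
\[
(X^1,X^2)=\bigl(Q^1(h'),Q^2(h_0)\bigr),\qquad(\widetilde X^1,\widetilde X^2)=\bigl(Q^1(h_0),Q^2(h')\bigr),
\]
and $U^1(h_0)=X^2$, $U^2(h_0)=\widetilde X^1$. Step $t$ updates coordinate $i=I_t$ of each pair. Let $\chi_t$ and $\tilde\chi_t$ be the values of $\chi$ for the two transitions used. These variables are i.i.d.\ and independent of the coins, and they equal $1$ and $-1$ with probability $q/2$ each. The two pairs obey the same recursion, so we treat $X$:
\[
X^i_t=X^i_{t-1}+\alpha_t\bigl(X^{i'}_{t-1}-X^i_{t-1}+\omega_t\bigr),\qquad
\omega_t=\bigl(\gamma(1-|\chi_t|)-1\bigr)X^{i'}_{t-1}+\gamma\chi_tv^{i'}_{t-1}.
\]
We have $|\omega_t|\le1/2$ if $\chi_t=0$, and $|\omega_t|\le H$ otherwise. Hence $\E\omega_t^2\le2qH^2$. Also $\E[\omega_t\mid\cF_{t-1},I_t]=-pX^{i'}_{t-1}$, where $p=1-\gamma(1-q)\in[q,2q]$.

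Put $X^\pm=(X^1\pm X^2)/2$ and $\epsilon_t=3-2I_t\in\{-1,1\}$. Then
\begin{align*}
X^+_t&=\bigl(1-\tfrac p2\alpha_t\bigr)X^+_{t-1}+\alpha_t\nu^+_t,&
\nu^+_t&=-\epsilon_tX^-_{t-1}+\tfrac12(\omega_t+pX^+_{t-1}),\\
X^-_t&=\bigl(1-(1-\tfrac p2)\alpha_t\bigr)X^-_{t-1}+\alpha_t\nu^-_t,&
\nu^-_t&=\tfrac12(\epsilon_t\omega_t-pX^-_{t-1}).
\end{align*}
Both $\nu^+_t$ and $\nu^-_t$ are martingale differences for $(\cF_t)$. They satisfy $\E(\nu^-_t)^2\lesssim qH^2$ and $\E(\nu^+_t)^2\lesssim\E(X^-_{t-1})^2+qH^2$.

\emph{Step 2: second moments.} Suppose that $Z_t=(1-c\alpha_t)Z_{t-1}+\alpha_t\nu_t$ for $t>\tau\ge T/2$, where $0<c\le1$ and the $\nu_t$ are martingale differences with $\E\nu_t^2\le s^2$. Then $\E Z_t^2\le(1-c\alpha)\E Z_{t-1}^2+4\alpha^2s^2$, so
\begin{equation}\label{eq:ar}
\E Z_t^2\le e^{-c\alpha(t-\tau)}\E Z_\tau^2+4\alpha s^2/c .
\end{equation}
If $c\gtrsim q$ and $t-\tau\gtrsim T$, then by \eqref{eq:params} the exponential factor is smaller than any fixed power of $1/T$. Applying \eqref{eq:ar} to $X^-$ and then to $X^+$ gives
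\begin{equation}\label{eq:moments}
\E(X^-_t)^2\lesssim\alpha qH^2\quad(t\ge0.6T),\qquad \E(X^+_t)^2\lesssim\alpha H^2\quad(t\ge0.7T).
\end{equation}
Set $x_0=X^+_{t_0}$ and $y_0=\widetilde X^+_{t_0}$. By Chebyshev's inequality, $|x_0|,|y_0|\le\ell H\sqrt\alpha$ with probability $1-O(\ell^{-2})$.

\emph{Step 3: stability after $t_0$.} For $Z$ as above and $t\ge t_0$, summation by parts gives
\[
\Bigl|Z_t-Z_{t_0}\prod_{u=t_0+1}^t(1-c\alpha_u)\Bigr|\le2\max_{t_0\le j\le T}\Bigl|\sum_{u=t_0+1}^j\alpha_u\nu_u\Bigr| .
\]
For $Z=X^\pm$, Doob's inequality bounds the second moment of the right side by $O((T-t_0)\alpha^2qH^2)$. For $X^+$, the product differs from $1$ by at most $2(T-t_0)\alpha q$. With \eqref{eq:params} and \eqref{eq:moments} we obtain
\[
\E\max_{t_0\le t\le T}\bigl(|X^+_t-x_0|+|X^-_t|\bigr)^2\lesssim\alpha H^2\ell^{-7}=e_0^2/\ell .
\]
So, with probability $1-O(1/\ell)$, both coordinates of $X_t$ stay within $e_0$ of $x_0$ on $[t_0,T]$. The same holds for $\widetilde X_t$ and $y_0$.

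\emph{Step 4: separation.} Write $\nu^+_t=\frac\gamma2\chi_tv^{3-I_t}_{t-1}+\nu^\circ_t$. Then $\nu^\circ_t$ is a martingale difference. Since $\E(\gamma(1-|\chi_t|)-1)^2\le2q$, \eqref{eq:moments} gives $\E(\nu^\circ_t)^2\lesssim\alpha qH^2$ for $t>\tau:=\lceil0.7T\rceil$. Unroll both systems from $\tau$, and apply \eqref{eq:ar} to the contribution of $\nu^\circ$ and of the initial value. This yields
\[
x_0-y_0=\frac\gamma2\sum_{u=\tau+1}^{t_0}k_u\alpha_uv^{3-I_u}_{u-1}(\chi_u-\tilde\chi_u)+\mathrm{Rem},
\qquad k_u=\prod_{j=u+1}^{t_0}\bigl(1-\tfrac p2\alpha_j\bigr),
\]
with $\E\,\mathrm{Rem}^2\lesssim\alpha^2H^2$. Hence $\Pb(|\mathrm{Rem}|>G_0)\lesssim\alpha\ell^2\le1/\ell$.

We have $k_u\ge(1-2\alpha q)^{t_0-u}$ and $t_0-\tau\ge1/(\alpha q)$, so $\sum_uk_u^2\gtrsim1/(\alpha q)$. Given coins in $\cC$, the displayed sum therefore has variance $\gtrsim\alpha H^2$. Its terms are independent, centred and bounded by $\alpha H$. By Lemma~\ref{lem:BE}, it lies in $[-2G_0,2G_0]$ with probability $O(1/\ell+\sqrt\alpha)=O(1/\ell)$. Lemma~\ref{lem:coins} completes the proof.
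\end{proof}

\subsection{Noise in the amplifier}

In the rest of this appendix, $\sum_u$ runs over $t-b<u\le t$, where $t\ge t_0$. On $\cC$ we have $\Pi^i_{t-b,t}\le e^{-\ell^2/3}\le\zeta/H$. Let $\bar U^i_t$ equal $0$ at $\oplus,\ominus$, and equal $U^i_t$ clipped to $[-\Lambda,\Lambda]$ at all other states. Define
\[
N^i_t(z)=\gamma\sum_uw^i_{u,t}\,v^{i'}_{u-1}\,\chi_u(z).
\]
In the amplifier and the cascade, $N^i_t$ vanishes except at the noisy actions. For a choice state $c$, let $j^i_t(c)$ maximize $Q^i_t(c,j)$ over $j\in\{1,\dots,M\}$, with the tie-breaking rule of the algorithm.

\begin{lemma}\label{lem:noise}
With probability $1-O(1/\ell)$, the event $\cC$ holds and, for all $t\in[t_0,T]$ and $i\in\{1,2\}$:
\begin{enumerate}[label=(\alph*)]
\item $\bigl|\sum_uw^i_{u,t}\bigl(\bar U^i_{u-1}(s'_u(z))-P_z\bar U^i_{u-1}\bigr)\bigr|\le\zeta$ for every pair $z$;
\item $\max_{j\ge1}N^i_t(c,j)\ge\sigma/16$ and $\max_{j\ge1}|N^i_t(c,j)|\le g$ for every choice state $c$;
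\item $\bigl|\frac1R\sum_{m=1}^RN^{i'}_t\bigl(c_{k,m},j^i_t(c_{k,m})\bigr)\bigr|\le\zeta$ for every level $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on a sequence of coins in $\cC$. The weights and the $v^i_u$ are then deterministic, and the next states remain independent. By \eqref{eq:weights}, $\alpha/4\le\sum_u(w^i_{u,t})^2\le2\alpha$. There are at most $T^3$ statements to check. It suffices to show that each fails with probability at most $2e^{-\ell^2/10}$.

(a) The sum is a martingale with differences at most $4\alpha\Lambda$ and predictable variation at most $2\alpha\Lambda^2$. Since $\zeta\le\Lambda$, Lemma~\ref{lem:freedman} bounds the failure probability by $2\exp(-\zeta^2/(8\alpha\Lambda^2))$. By \eqref{eq:regime}, $\zeta^2/(\alpha\Lambda^2)=\ell^4/(\alpha H^2)\ge\ell^3$.

(b) The variable $N^i_t(c,j)$ is a sum of independent centred terms bounded by $\alpha H=\sigma^2$. Since $\E\chi_u(c,j)^2=1/H$ and $H/4\le v^{i'}_{u-1}\le H/2$, its variance lies in $[\sigma^2/256,\sigma^2/2]$. Lemma~\ref{lem:freedman} gives $\Pb(|N^i_t(c,j)|>\sigma\ell)\le2e^{-\ell^2/2}$. Lemma~\ref{lem:BE} gives
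\[
\Pb\bigl(N^i_t(c,j)\ge\sigma/16\bigr)\ge1-\Phi(1)-O(\sigma)\ge1/10 .
\]
The $M$ variables are independent, so all of them are below $\sigma/16$ with probability at most $e^{-\ell^2/10}$.

(c) No choice state of level $k$ can be reached from a successor of such a state. Hence the entries $Q^i_t(c_{k,m},\cdot)$, and with them the indices $j^i_t(c_{k,m})$, do not depend on the transitions drawn at the choice states of level $k$ in steps with $I_u=i'$. The variables $N^{i'}_t(c_{k,m},\cdot)$ depend only on those transitions. Condition on all other transitions. The average in (c) is then a sum of independent centred terms bounded by $\sigma^2/R$, with variance at most $\sigma^2/(2R)$. By Lemma~\ref{lem:freedman}, the failure probability is at most $2\exp(-R\zeta^2/(2\sigma^2))\le2e^{-\ell^2/2}$.
\end{proof}

\subsection{Amplification and cascade}

The remaining argument is deterministic, on the events of Lemmas~\ref{lem:seed} and~\ref{lem:noise}. These events are symmetric in the two tables, so we may assume $x_0>y_0$.

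Let $z$ be a pair in the amplifier or the cascade. Suppose that $|U^i_{u-1}(s')|\le\Lambda$ for all $u\in(t-b,t]$ and all successors $s'\ne\oplus,\ominus$ of $z$. Then
\[
U^i_{u-1}(s'_u(z))=\bar U^i_{u-1}(s'_u(z))+v^{i'}_{u-1}\chi_u(z).
\]
Insert this into \eqref{eq:unroll} with $\tau=t-b$. Using Lemma~\ref{lem:noise}(a), $\Pi^i_{t-b,t}\le\zeta/H$ and $(1-\gamma)\Lambda\le\zeta$, we get
\begin{equation}\label{eq:entry}
Q^i_t(z)=r(z)+\sum_uw^i_{u,t}\,P_z\bar U^i_{u-1}+N^i_t(z)+O(\zeta).
\end{equation}

Define recursively
\[
x_k=(1-\eta_k)x_{k-1}+\eta_ky_{k-1},\qquad y_k=y_{k-1}-g .
\]
By induction,
\begin{equation}\label{eq:gap}
x_k-y_k=(1-\eta_k)(x_{k-1}-y_{k-1})+g\ge(1-\eta_k)G_{k-1}+g=G_k .
\end{equation}
Moreover, $|x_k|,|y_k|\le\ell\sigma\sqrt H+ng\le\Lambda/4$ and $e_k+g\le\Lambda/4$. These bounds verify the condition for \eqref{eq:entry} each time it is used below.

\begin{lemma}\label{lem:amplifier}
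For $0\le k\le n$ and $t\in[t_k,T]$, we have $U^1_t(h_k)=x_k\pm e_k$ and $U^2_t(h_k)=y_k\pm e_k$.
\end{lemma}

\begin{proof}
The case $k=0$ is Lemma~\ref{lem:seed}. Assume the claim for $k-1$, and abbreviate $x=x_{k-1}$, $y=y_{k-1}$, $h=h_{k-1}$, $\bar h=\bar h_{k-1}$ and $\eta=\eta_k$. Write $F\approx F'$ if $|F-F'|\le e_{k-1}+O(\zeta)$. The implied constants do not depend on $k$ or $t$.

\emph{Step 1: the state $\bar h$ swaps the targets.} For $t\ge t_{k-1}+b$, \eqref{eq:entry} gives $Q^1_t(\bar h)\approx x$ and $Q^2_t(\bar h)\approx y$. Since $\bar h$ has one action,
\begin{equation}\label{eq:swap}
U^1_t(\bar h)\approx y,\qquad U^2_t(\bar h)\approx x .
\end{equation}

\emph{Step 2: the tables select different actions.} Let $t\ge t_{k-1}+2b$, and put
\[
F^i=\sum_uw^i_{u,t}U^i_{u-1}(h),\qquad \bar F^i=\sum_uw^i_{u,t}U^i_{u-1}(\bar h).
\]
Then $F^1,\bar F^2\approx x$ and $F^2,\bar F^1\approx y$. At a choice state $c$ of level $k$, \eqref{eq:entry} and $\Lambda/H\le\zeta$ give
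\begin{align*}
Q^i_t(c,0)&=F^i+\eta(\bar F^i-F^i)+O(\zeta),\\
Q^i_t(c,j)&=F^i-g+N^i_t(c,j)+O(\zeta),\qquad j\ge1 .
\end{align*}
By \eqref{eq:gap}, both $\eta(F^1-\bar F^1)$ and $\eta(\bar F^2-F^2)$ are at least
\[
\eta(G_{k-1}-2e_{k-1})-O(\zeta)\ge g-\frac\sigma{32}-\frac{2\sigma}\ell-O(\zeta)\ge g-\frac\sigma{24}.
\]
The leading term $F^i$ cancels when two actions are compared within table $i$. Hence Lemma~\ref{lem:noise}(b) yields
\begin{align*}
\max_{j\ge1}Q^1_t(c,j)-Q^1_t(c,0)&\ge\frac\sigma{16}-\frac\sigma{24}-O(\zeta)>0,\\
Q^2_t(c,0)-\max_{j\ge1}Q^2_t(c,j)&\ge g-\frac\sigma{24}-O(\zeta)>0 .
\end{align*}
So table $1$ selects $j^1_t(c)$ and table $2$ selects action $0$. Consequently,
\[
U^1_t(c)=Q^2_t(c,j^1_t(c))\approx y_k+N^2_t(c,j^1_t(c)),\qquad U^2_t(c)=Q^1_t(c,0)\approx x_k .
\]

\emph{Step 3: averaging over the choice states.} By Lemma~\ref{lem:noise}(c), the averages of $U^1_t$ and $U^2_t$ over $c_{k,1},\dots,c_{k,R}$ are $\approx y_k$ and $\approx x_k$, respectively. For $t\ge t_{k-1}+3b=t_k$, \eqref{eq:entry} therefore gives
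\[
U^1_t(h_k)=Q^2_t(h_k)\approx x_k,\qquad U^2_t(h_k)=Q^1_t(h_k)\approx y_k .
\]
Since $e_k-e_{k-1}=\ell\zeta/32$ exceeds the $O(\zeta)$ term, the induction is complete.
\end{proof}

\begin{lemma}\label{lem:cascade}
For both $i$, we have $\pi^i_T(f_n)\ne\mathrm{wait}$ and
\[
Q^\star(f_n,\mathrm{wait})-Q^i_T(f_n,\mathrm{wait})\ge(n-3)\kappa\ge\min\Bigl\{\frac14,\ \frac{H^3}{\sqrt T\,\ell^{23}}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Abbreviate $x=x_n$, $y=y_n$ and $e=e_n$. Since $e\ge\ell\zeta$, any $O(\zeta)$ term is at most $e$. Let $t\ge t_n+2b$. Lemma~\ref{lem:amplifier}, the argument for \eqref{eq:swap}, and \eqref{eq:entry} give, for every $k$,
\begin{equation}\label{eq:exits}
\begin{aligned}
Q^1_t(f_k,\mathrm{left}),\ Q^2_t(f_k,\mathrm{right})&=x-(k-1)\kappa\pm2e,\\
Q^2_t(f_k,\mathrm{left}),\ Q^1_t(f_k,\mathrm{right})&=y-(k-1)\kappa\pm2e .
\end{aligned}
\end{equation}
By \eqref{eq:gap} and the definitions of $\kappa$ and $e$,
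\begin{equation}\label{eq:margin}
x-y\ge G_n>2\kappa+5e .
\end{equation}

We claim that for $t\ge t_n+(k+1)b$, table $1$ selects ``left'' at $f_k$ and table $2$ selects ``right''. By \eqref{eq:exits}, the claim implies
\begin{equation}\label{eq:low}
U^i_t(f_k)\le y-(k-1)\kappa+2e\qquad\text{for both }i .
\end{equation}
For $k=1$ the claim follows from \eqref{eq:exits} and \eqref{eq:margin}. Let $k\ge2$, and assume it for $k-1$. The action ``wait'' leads to $f_{k-1}$ with certainty. So \eqref{eq:unroll} and \eqref{eq:low} give, for $t\ge t_n+(k+1)b$,
\begin{equation}\label{eq:wait}
Q^i_t(f_k,\mathrm{wait})\le\gamma\bigl(y-(k-2)\kappa+2e\bigr)+O(\zeta)\le y-(k-3)\kappa+3e .
\end{equation}
Here we used $(1-\gamma)|y|\le\zeta$ and $(1-\gamma)n\kappa\le\kappa$. By \eqref{eq:margin}, the first line of \eqref{eq:exits} strictly exceeds both its second line and \eqref{eq:wait}. This proves the claim.

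Now take $k=n$ and $t=T=t_n+(n+1)b$. Since $n\ge2\sqrt H$,
\[
y+3e\le\ell\sigma\sqrt H-n\sigma\ell+3G_n/\ell^2\le0 .
\]
Thus \eqref{eq:wait} gives $Q^i_T(f_n,\mathrm{wait})\le-(n-3)\kappa$, whereas $Q^\star(f_n,\mathrm{wait})=0$. Finally, $G_n\ge n\sigma/32$ implies $(n-3)\kappa\ge\min\{1/4,\,n^2\sigma/256\}$. The stated bound follows from $n\ge H/(2\ell^{11})$ and from $\sigma\ge H/\sqrt{24T}$, which is \eqref{eq:alpha}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:comparison}]
Put $Z_t(z)=Y_t(z)-\gamma P_z\psi-H\varkappa$ and $m_t=\max\{0,\max_zZ_t(z)\}$. By C\ref{C:lyap},
\begin{equation}\label{eq:barrier}
Y_t(s,a)+B(s,a)\le m_t+\psi(s)+H\varkappa .
\end{equation}
Insert this into C\ref{C:rec} and use $\gamma(H+1)\le H$. For $z\in\cZ_t$ we obtain
\[
Z_t(z)\le(1-\lambda)Z_{t-1}(z)+\lambda\gamma m_{t-1}.
\]
So $m_t$ is non-increasing. Consider a sweep that starts from the value $m$. The positive part of $Z_t(z)-\gamma m$ starts at no more than $(1-\gamma)m$, and each selection of $z$ multiplies it by at most $1-\lambda$. At the end of the sweep, therefore,
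\[
m_t\le\gamma m+e^{-1}(1-\gamma)m\le e^{-1/(2H)}m .
\]
The result follows from $m_\tau\le\nrm{Y_\tau}$ and \eqref{eq:barrier}.
\end{proof}

\begin{lemma}\label{lem:W}
The bounds \eqref{eq:W} hold with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
We have $|\delta^i_t(z)|\le H$, so $|\xi^i_t(z)|\le2H$. With $s'=s'_t(z)$,
\[
\delta^i_t(z)=\gamma\bigl(V^\star(s')-P_zV^\star\bigr)+\gamma(U^i_{t-1}-V^\star)(s')-\Delta^i_{t-1}(z).
\]
By \eqref{eq:greedy}, the last two terms together are at most $4E_{t-1}$ in absolute value. Hence
\[
\E[\xi^i_t(z)^2\mid\cF_{t-1}]\le\tfrac12\E[\delta^i_t(z)^2\mid\cF_{t-1}]\le\varsigma^2(z)+16E_{t-1}^2 .
\]
Fix $i,K,z$ and $m\le T$. Let $n_t$ be the number of selections of $z$ in steps $1,\dots,t$. It is $\cF_{t-1}$-measurable. If $z$ is selected at least $m$ times, then the value of $W^{i,K}(z)$ after the $m$th selection is
\[
\sum_{t=1}^T\one\{z\in\cZ_t,\ n_t\le m,\ E_{t-1}\le K\}\,\alpha(1-\lambda)^{m-n_t}\xi^i_t(z).
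\]
This is a sum of martingale differences bounded by $2\alpha H$. Its predictable variation is at most $\alpha^2\lambda^{-1}(\varsigma^2(z)+16K^2)=2\alpha(\varsigma^2(z)+16K^2)$. By Lemma~\ref{lem:freedman}, outside an event of probability $2e^{-L}$, its absolute value is at most
\[
2\rho(\varsigma(z)+4K)+2\rho^2H\le B_K(z),
\]
where we used $\rho H\le1\le K$. Take a union bound over the $4dT$ choices of $i,K,z,m$.
\end{proof}

\begin{lemma}\label{lem:variance}
For $K\ge\sqrt H$, the function $B_K$ satisfies C\ref{C:lyap} with $\nrm\psi\le30\rho KH$.
\end{lemma}
\begin{proof}
Put $F=H-V^\star\in[0,H]$ and $\varphi=H^2-F^2\in[0,H^2]$. For every pair $z=(s,a)$, optimal or not, $V^\star(s)\ge\gamma P_zV^\star\ge P_zV^\star-1$. Thus $P_zF\ge F(s)-1$, and
\[
(P_zF)^2\ge F(s)^2+2F(s)\bigl(P_zF-F(s)\bigr)\ge F(s)^2-2H .
\]
It follows that
\[
\varsigma^2(z)=P_z(F^2)-(P_zF)^2\le\varphi(s)-P_z\varphi+2H\le\varphi(s)-\gamma P_z\varphi+2H .
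\]
Using $\varsigma\le\varsigma^2/(2K)+K/2$ and $H/K\le K$, we get
\[
\varsigma(z)+K\le\frac{\varphi(s)-\gamma P_z\varphi}{2K}+\frac52K .
\]
So $\psi=10\rho\bigl(\varphi/(2K)+\frac52KH\bigr)$ satisfies C\ref{C:lyap}. Since $H^2/K\le KH$, we have $\nrm\psi\le30\rho KH$.
\end{proof}

\section{Auxiliary results}

\begin{lemma}[Freedman's inequality \cite{F75}]\label{lem:freedman}
Let $X$ be a finite sum of martingale differences bounded in absolute value by $c$, with predictable quadratic variation at most $s^2$. Then, for all $x>0$,
\[
\Pb(|X|\ge x)\le2\exp\Bigl(-\frac{x^2}{2s^2+2cx/3}\Bigr).
\]
In particular, $|X|\le\sqrt{2s^2L}+2cL/3$ with probability at least $1-2e^{-L}$.
\end{lemma}

\begin{lemma}[Berry--Esseen inequality {\cite[Chapter V]{P75}}]\label{lem:BE}
Let $X$ be a finite sum of independent centred variables bounded in absolute value by $c$, with $\E X^2=s^2>0$. Then $\sup_x|\Pb(X\le sx)-\Phi(x)|\lesssim c/s$, where $\Phi$ is the standard normal distribution function.
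\end{lemma}

\begin{lemma}[{\cite[Lemma 8]{LWCGC22}}]\label{lem:visits}
There is an absolute constant $C$ with the following property. Consider an irreducible aperiodic Markov chain on $d$ states, with mixing time $\tmix$ and smallest stationary probability $\mu_{\min}$. If $m\ge C\tmix\mu_{\min}^{-1}\log(4d/\delta)$, then from any initial state, with probability at least $1-\delta$, every state is visited at least $m\mu_{\min}/2$ times in $m$ steps.
\end{lemma}

\end{document}
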